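# HOW SIMPLY CAN CGN, GMRES, AND CGS BE SEPARATED?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nachtigal, Reddy, and Trefethen used eight matrices of dimension $N$ to show that each of CGN, GMRES, and CGS can beat the other two, and can lose to both, by a factor of order at least $\sqrt N$ in work. An elementary proof is given here, with five of the matrices replaced, for exact arithmetic, even $N$, and any tolerance up to $1/2$. The main device is a product of shears and a permutation whose minimal polynomial is a perfect square. For each matrix, one vector, used as both initial residual and shadow vector, produces exactly the iteration counts of the original table. No other initial residual needs more steps, provided that CGS keeps this shadow vector and does not break down. If the shadow vector is always set equal to the initial residual, the same bounds hold within a factor of 2.

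**Key words.** CGN, GMRES, CGS, Krylov space, minimal polynomial, breakdown

**AMS subject classification.** 65F10

## 1. Introduction

Among the iterations CGN, GMRES, and CGS for a nonsingular system

$$Ax=b,\qquad A\in\mathbb C^{N\times N},\tag{1.1}$$

is there one that could be discarded without loss? The main result of Nachtigal, Reddy, and Trefethen [10] is that there is not. Their Table 2 gives iteration counts for eight matrices. Two are easy or hard for all three methods. On the other six, each method in turn wins or loses by a factor of order $\sqrt N$ or more, a breakdown of CGS being counted as a loss.

Some entries of that table are immediate, but others involve real analysis. The lower bounds in [10] rest on Greenbaum's sharpness theorem [3] and on the expectation that polynomials of low degree cannot be small on suitably spread sets of points. The entries of order $\sqrt N$ rest on Chebyshev estimates and on the tendency of CGS to converge up to twice as fast as the biconjugate gradient iteration (BCG). These predictions are confirmed there by computation. We know of no later proof of the whole table.

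Here we choose matrices for which no convergence rate has to be estimated. The residual stays above half its initial size until the tabulated step, and then it vanishes. One Lagrange interpolation handles CGN (§2). The fact that shears multiply by adding their parameters handles GMRES (§3), and turns the factor 2 between GMRES and CGS into an identity. After dealing with breakdown (§4), we read off the table (Theorem 1, §5). Section 6 is a supplement on the constant in the CGS count for random data; the separations do not depend on it.

Several ingredients are borrowed. Examples I, C, and S, the use of a diagonal matrix for Example R, and the use of triangular $2\times2$ blocks to control singular values come from [10], where Example C is credited to Brown [1] and others. Lagrange interpolation at the next-to-last step was used by Liesen and Tichý [8]. Results on the generic absence of breakdown go back to Joubert [7]; we prove the version we need. Matrices with prescribed convergence curves are constructed in [4] and [9], weighted cyclic shifts are used to prescribe singular values in [6], and lower bounds for general matrix-vector algorithms are proved in [2]. What appears to be new is the matrix (3.1), which controls all three iterations at once, and its modification in §6.

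Arithmetic is exact throughout, and "almost every" refers to Lebesgue measure on real vectors. Our notation is as follows:

- $\|\cdot\|$ is the 2-norm, and $e_j$ is the $j$th coordinate vector;
- $r_n$ is the $n$th residual, and $\tilde r_0$ is the shadow vector of BCG and CGS;
- $P_n$ is the set of polynomials $p$ of degree at most $n$ with $p(0)=1$;
- $\varphi_n(B,w)=\min_{p\in P_n}\|p(B)w\|/\|w\|$;
- $N=2K$, and $m$ is an integer with $1\le m<K$.

The minimization properties that define CGN and GMRES are

$$\frac{\|r_n^{\rm CGN}\|}{\|r_0\|}=\varphi_n(AA^*,r_0),\qquad \frac{\|r_n^{\rm GMRES}\|}{\|r_0\|}=\varphi_n(A,r_0).\tag{1.2}$$

We shall use the fact that, for nonsingular $B$, *a strict positive lower bound on $\varphi_n(B,w)$ survives small changes in $w$.* Indeed, a linear dependence among $Bw,\dots,B^nw$ would give $p(B)w=0$ for some $p\in P_n$. So these vectors are independent, and the distance from $w$ to their span varies continuously.

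## 2. CGN

By (1.2), CGN terminates in at most as many steps as $A$ has distinct singular values. To force it to use all these steps, we make one singular value very small.

Let $H$ be real and symmetric with eigenvalues $0<\tau_1<\dots<\tau_N$, and let $w$ have coordinates $c_i\ne0$ in a corresponding orthonormal eigenbasis. For $p\in P_{N-1}$, Lagrange's formula and the inequality $|c_ip(\tau_i)|\le\|p(H)w\|$ give

$$1=p(0)=\sum_i\ell_i\,p(\tau_i)\le\|p(H)w\|\sum_i\Big|\frac{\ell_i}{c_i}\Big|,\qquad \ell_i=\prod_{j\ne i}\Big(1-\frac{\tau_i}{\tau_j}\Big)^{-1}.\tag{2.1}$$

Now let $H$ depend on a parameter $t\to\infty$, with $N$ and $w$ fixed. Suppose that the ratios $\tau_{i+1}/\tau_i$ stay bounded away from 1 and that

$$\tau_1/\tau_2=O(t^{-2}),\qquad |c_1|\to\gamma>0,\qquad 1/c_i=O(t)\quad(i>1).\tag{2.2}$$

Then $\ell_1\to1$. For $i>1$, the factor $j=1$ in $\ell_i$ is $O(t^{-2})$ and the other factors are bounded. Hence the last sum in (2.1) tends to $1/\gamma$, which yields our lower bound.

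**LEMMA 1.** *If the ratios $\tau_{i+1}/\tau_i$ stay bounded away from 1 and (2.2) holds, then $\liminf_{t\to\infty}\varphi_{N-1}(H,w)\ge\gamma/\|w\|$.*

We apply this to the shears

$$M(d)=\begin{pmatrix}1&0\\ d&1\end{pmatrix}.$$

If $d=s-1/s$ with $s>1$, then $M(d)M(d)^T$ has eigenvalues $s^{-2}$ and $s^2$, with eigenvectors $(s,-1)^T$ and $(1,s)^T$. Put

$$L_t=\operatorname{diag}\big(M(4),M(8),\dots,M(4(K-1)),\,M(t)\big).$$

Split $w$ into $K$ blocks of length 2. Suppose that its last block is $(\gamma,0)^T$ with $\gamma>0$, and that every other block is a nonzero multiple of $(1,0)^T$ or $(1,-1)^T$. For $H=L_tL_t^T$ we have $\tau_1\sim t^{-2}$, $\tau_N\sim t^2$, $|c_1|\to\gamma$, and $|c_N|\sim\gamma/t$. The remaining $\tau_i$ are distinct constants and the remaining $c_i$ are nonzero constants. Therefore

$$\varphi_{N-1}(L_tL_t^T,w)>\tfrac12\quad\text{for all large }t,\qquad\text{provided }\gamma>\tfrac12\|w\|.\tag{2.3}$$

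## 3. GMRES

By (1.2), GMRES terminates in at most as many steps as the degree of the minimal polynomial of $A$. Multiplying $A$ on the right by a permutation matrix can change this degree while leaving $AA^*$, and hence CGN, unchanged.

Let $Q$ be the $K\times K$ permutation matrix that maps $e_1\mapsto e_2\mapsto\dots\mapsto e_m\mapsto e_1$ and fixes the other coordinate vectors. Define

$$A=\operatorname{diag}\big(M(d_1),\dots,M(d_K)\big)\,(Q\otimes I_2),\qquad d_j\ge4,\tag{3.1}$$

and write $q(z)=1-z^m$ and $f=(1,0)^T$.

In $m$ applications of $A$, each block of a vector returns to its place, having been multiplied by $m$ shears. Since $M(a)M(b)=M(a+b)$, the matrix $A^m$ is block diagonal with shears as blocks. It follows that $q(A)^2=0$. The first $m$ blocks of $A^m$ equal $M(d)$, where $d=d_1+\dots+d_m$.

Every shear satisfies $f^TM=f^T$. For $w=u\otimes f$ this gives $w^TA^k=(u^TQ^k)\otimes f^T$. In particular, $w^Tq(A)=0$ and $w^TA^kw=u^TQ^ku$.

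For a lower bound, let $A_1$ be the leading $2m\times2m$ direct summand of $A$, and let $v=e_m\otimes f\in\mathbb R^{2m}$. For $0\le k<2m$, the $m$th block of $A_1^kv$ vanishes unless $k=0$ or $k=m$. So if $p\in P_{2m-1}$ has coefficient $c$ at $z^m$, the $m$th block of $p(A_1)v$ is $(1+c,\,cd)^T$. Its inner product with $(d,-1)^T$ is $d$, whence

$$\varphi_{2m-1}(A_1,v)\ge\frac d{\sqrt{1+d^2}}>\frac34 .$$

If $u$ is close to $e_m+e_K$, the first $2m$ entries of $w=u\otimes f$ form a vector $v'$ close to $v$. Then $\varphi_{2m-1}(A_1,v')>\frac34$ and $\|v'\|>\frac23\|w\|$, so $\varphi_{2m-1}(A,w)>\frac12$. We collect these facts.

**LEMMA 2.** *For the matrix (3.1) and $w=u\otimes f$ with $u\in\mathbb R^K$,*

$$q(A)^2=0,\qquad w^Tq(A)=0,\qquad w^TA^kw=u^TQ^ku\quad(k\ge0).\tag{3.2}$$

*Moreover, $\varphi_{2m-1}(A,w)>\frac12$ for all $u$ in a neighborhood of $e_m+e_K$ that does not depend on $d_{m+1},\dots,d_K$.*

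The general upper bounds, Theorems 1–4 of [10], are not needed in this paper, and we have nothing to simplify in their proofs. They follow from (1.2) by bounding $\|p(B)\|$. If $B=V\operatorname{diag}(\lambda_i)V^{-1}$, then $\|p(B)\|\le\|V\|\|V^{-1}\|\max_i|p(\lambda_i)|$, and $V$ may be taken unitary when $B$ is normal, as $AA^*$ is. This gives the first three. The fourth is Cauchy's integral for $p(A)$ over the boundary of the $\varepsilon$-pseudospectrum, where the resolvent has norm $1/\varepsilon$.

## 4. BCG and CGS

For real $A$, $r_0$, and $\tilde r_0$, put $\mu_k=\tilde r_0^TA^kr_0$. Call the pair $(r_0,\tilde r_0)$ *$n$-regular* if

$$\det(\mu_{i+j})_{i,j=0}^{k-1}\ne0\quad\text{and}\quad\det(\mu_{i+j+1})_{i,j=0}^{k-1}\ne0\qquad(1\le k\le n).\tag{4.1}$$

We use only the standard description of the two algorithms [5], [11]. They complete $n$ steps without breakdown precisely when the pair is $n$-regular. In that case, for $k\le n$, there is a unique $p_k\in P_k$ with

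$$\tilde r_0^TA^ip_k(A)r_0=0\qquad(0\le i<k),\tag{4.2}$$

and the $k$th residuals of BCG and CGS are $p_k(A)r_0$ and $p_k(A)^2r_0$. The first step divides by $\mu_1$, and $p_1(z)=1-(\mu_0/\mu_1)z$.

Since $p_k^2\in P_{2k}$, CGS satisfies

$$\frac{\|r_k\|}{\|r_0\|}\ge\varphi_{2k}(A,r_0),\qquad\text{and also}\quad\frac{\|r_k\|}{\|r_0\|}\ge\varphi_k(A,r_0)^2\ \text{ if $A$ is normal.}\tag{4.3}$$

The second inequality holds because $\|Br\|^2\le\|r\|\,\|B^*Br\|=\|r\|\,\|B^2r\|$ for normal $B$.

The determinants in (4.1) are polynomials in the entries of $r_0$ and $\tilde r_0$, and a polynomial that is nonzero somewhere is nonzero almost everywhere. In particular,

$$(w,w)\text{ is $n$-regular}\quad\Longrightarrow\quad(r_0,w)\text{ is $n$-regular for almost every }r_0.\tag{4.4}$$

It remains to find regular pairs $(w,w)$. Suppose that $A$ has a real eigenvalue and that its minimal polynomial has degree $\nu$. For each $k\le\nu$, this polynomial has a real factor of degree $k$. Hence $A$ has a real invariant subspace of dimension $k$ on which it has a cyclic vector. Let $B$ be the restriction of $A$ to that subspace, written in an orthonormal basis. Since $B^T$ is similar to $B$, both

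$$X=[w,Bw,\dots,B^{k-1}w]\quad\text{and}\quad Y=[w,B^Tw,\dots,(B^T)^{k-1}w]$$

are nonsingular for almost every $w$ in the subspace. For $r_0=\tilde r_0=w$, the two matrices of order $k$ in (4.1) are $Y^TX$ and $Y^TBX$. So neither determinant vanishes identically on $\mathbb R^N$.

Finally, the minimal polynomial, scaled to lie in $P_\nu$, satisfies (4.2). For a $\nu$-regular pair it must therefore be $p_\nu$. This establishes the last of our three tools.

**LEMMA 3.** *Let $A$ be real and nonsingular, with a real eigenvalue and a minimal polynomial of degree $\nu$. Then $(w,w)$ is $\nu$-regular for almost every $w$. For every $\nu$-regular pair, CGS gives $r_\nu=0$.*

## 5. The eight examples

Say that an iteration *takes exactly $k$ steps* if $r_k=0$ and $\|r_n\|>\frac12\|r_0\|$ for all $n<k$. Then $k$ is its iteration count for every relative tolerance in $[0,\frac12]$. For $m=\sqrt N$, Table 1 has the same entries as Table 2 of [10], whose row names we retain.

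**TABLE 1.** *Iteration counts. A star means division by zero in the first step.*

| Row | CGN | GMRES | CGS | Outcome |
|---|---|---|---|---|
| $I$ | 1 | 1 | 1 | all fast |
| $R$ | $N$ | $N$ | $N$ | all slow |
| $C$ | 1 | $N$ | $N$ | CGN best |
| $B_1$ | $N$ | 2 | 2 | CGN worst |
| $D$ | $N$ | $2m$ | $m$ | CGS best |
| $S$ | 1 | 2 | $*$ | CGS worst |
| $B_{\pm1}$ | $N$ | 2 | $*$ | GMRES best |
| $B_\kappa$ | 2 | $2m$ | $m$ | GMRES worst |

**THEOREM 1.** *Let $N$ be even and $1\le m<N/2$. For each row of Table 1 there are a real nonsingular $N\times N$ matrix $A$, with at most two nonzero entries per row, and a real vector $w$, with the following properties.*

*(a) For $r_0=\tilde r_0=w$, each iteration takes exactly the listed number of steps, or breaks down where a star is shown.*

*(b) For every $r_0$, CGN and GMRES terminate within the listed numbers of steps. In the unstarred rows, so does CGS with $\tilde r_0=w$, unless it breaks down, which almost no $r_0$ causes it to do.*

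*(c) In the unstarred rows, for almost every $r_0$, CGS with $\tilde r_0=r_0$ terminates within the number of steps listed for GMRES.*

An exception for breakdown is also implicit in the original table. The matrix $B_1$ of [10] contains the block $\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$, on which $r_0=\tilde r_0=(1,-1)^T$ gives $\mu_1=0$.

To obtain the separations, take $m=\lfloor\sqrt N\rfloor$ with $N\ge6$, and count work as in [10]. For these sparse matrices, $n$ steps cost on the order of $nN$ operations for CGN and CGS, and $n^2N$ for GMRES. In rows $C$, $B_1$, $S$, and $B_{\pm1}$, the named method then differs from both others by a factor of order at least $N$, or by a breakdown. In rows $D$ and $B_\kappa$ the factor is of order at least $\sqrt N$, whether CGS is run as in (b) or as in (c).

We now prove the theorem. The bounds in (b) for CGN and GMRES will be visible from the singular values and the minimal polynomial. Every matrix in an unstarred row will have a real eigenvalue, so (c) follows from Lemma 3.

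In rows $R$, $C$, and $B_1$ we finish by *adjusting* $w$, that is, replacing it by a nearby vector for which $(w,w)$ is $\nu$-regular. This preserves strict lower bounds on $\varphi_n$ (§1). By Lemma 3 and (4.4), it also gives termination of CGS by step $\nu$ in (a) and (b).

*Example I: all fast.* Take $A=I$ and any $w\ne0$.

*Example R: all slow.* Take $A=\operatorname{diag}(t^{-2},2,3,\dots,N)$ and a vector $w$ with no zero entries, $w_1=1$, and $\|w\|^2<2$. By Lemma 1, both $\varphi_{N-1}(A,w)$ and $\varphi_{N-1}(A^2,w)$ exceed $1/\sqrt2$ for large $t$. Fix such a $t$ and adjust $w$. The lower bound for CGS is the second inequality in (4.3).

*Example C: CGN best.* Let $A$ be the cyclic shift of order $N$. Then $AA^T=I$. Also $\varphi_{N-1}(A,e_1)=1$, because $e_1$ is orthogonal to $Ae_1,\dots,A^{N-1}e_1$. Adjust $w=e_1$, keeping $\varphi_{N-1}(A,w)>1/\sqrt2$, and use (4.3) again.

*Example S: CGS worst.* Take $A=I_K\otimes\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ and any real $w\ne0$. Then $AA^T=I$, $A^2=-I$, and $w^TAw=0$. The last identity makes GMRES stagnate and CGS divide by zero in the first step.

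*Example $B_{\pm1}$: GMRES best.* Take $A=L_t$, so that $(I-A)^2=0$. Let the last block of $w$ be $(1,0)^T$ and the others be $\eta(1,-1)^T$, where $\eta^{-2}=2(K-1)^2$. Then

$$w^TAw=1-\eta^2\sum_{j=1}^{K-1}(4j-2)=0,\qquad\|w\|^2=1+\frac1{K-1}\le2 .$$

So GMRES and CGS behave as in Example S, while for large $t$ CGN takes exactly $N$ steps by (2.3). As in [10], the breakdown in this row depends on the choice of starting vector.

*Example $B_1$: CGN worst.* Keep the last matrix and adjust the last vector. The first CGS residual is $(I-\alpha A)^2w$, with $\alpha=w^Tw/w^TAw$. As the adjustment tends to zero, $|\alpha|\to\infty$ and the norm of this residual tends to infinity. For a small adjustment, therefore, CGS takes exactly two steps.

*Example D: CGS best.* Take $A=L_t(Q\otimes I_2)$ with $t\ge4$, which has the form (3.1), and $w=u\otimes f$. Choose $u$ in the neighborhood given by Lemma 2, with no zero entries, with $u_K>\frac12\|u\|$, and with $(u,u)$ $m$-regular for $Q$. The last condition can be met by Lemma 3, since $Q$ has minimal polynomial $z^m-1$. None of these conditions involves $t$.

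Since $AA^T=L_tL_t^T$, CGN takes exactly $N$ steps for large $t$, by (2.3). GMRES takes exactly $2m$ steps, by Lemma 2.

For CGS we use the three identities (3.2). By the third, $(w,w)$ is $m$-regular for $A$, and by (4.4) so is almost every pair $(r_0,w)$. By the second, $q$ satisfies (4.2) for any such pair, so $p_m=q$. By the first,

$$r_m=q(A)^2r_0=0 .$$

For $r_0=w$ and $n<m$, (4.3) and Lemma 2 give $\|r_n\|>\frac12\|r_0\|$.

*Example $B_\kappa$: GMRES worst.* Take (3.1) with every $d_j=4$, and choose $w=u\otimes f$ in the same way. The arguments for GMRES and CGS are unchanged. Now $A$ has only two distinct singular values. Moreover $AA^Tw=u\otimes(1,4)^T$, so $\varphi_1(AA^T,w)=4/\sqrt{17}>\frac12$, and CGN takes exactly two steps.

This completes the proof of Theorem 1. ∎

## 6. Random initial residuals

In rows $D$ and $B_\kappa$, part (c) allows CGS $2m$ steps, whereas the experiments of [10], with random data and $\tilde r_0=r_0$, show about $m$. This constant can also be recovered, by adding a block that dominates the moments $\mu_k$.

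Let $m\ge6$ be even, let $3m<N$, and let $t\to\infty$ through the integers. Put $A=Z\oplus G$. Here $G$ has order $N-m$, and $Z$ is the weighted cyclic shift $Ze_j=a_je_{j+1}$ of order $m$, with indices modulo $m$ and $a_{j+m/2}=1/a_j$. Thus $Z^m=I$. The remaining choices are as follows.

- For row $D$, $G$ is a fixed matrix from Example D, independent of the present $t$, and $a_j=t^j$ for $1\le j\le m/2$.
- For row $B_\kappa$, $G$ is (3.1) with every $d_j=t-1/t$, and $a_j=t$ for $1\le j\le m/2$.

In both cases $q(A)^2=0$, and by Lemma 2 a vector supported in the summand $G$ makes GMRES take exactly $2m$ steps. In row $B_\kappa$ the singular values are $t^{\pm1}$, and the same vector makes CGN take exactly two steps, as in §5. In row $D$ the eigenvalues of $AA^T$ are the numbers $t^{\pm2j}$, $1\le j\le m/2$, and $N-m$ distinct constants, and its eigenvectors do not depend on $t$. For large $t$, Lemma 1 then provides a vector on which CGN takes exactly $N$ steps.

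Now consider CGS with $\tilde r_0=r_0$. For almost every $r_0$, the number $c=(e_1^Tr_0)(e_{m/2+1}^Tr_0)$ is nonzero and, by Lemma 3, the pair $(r_0,r_0)$ is $m$-regular for all integers $t\ge5$. Fix such an $r_0$, and put $T=a_1\cdots a_{m/2}\ge t^3$.

For $0\le k<m$, each nonzero entry of $Z^k$ is a product of $k$ cyclically consecutive weights. This product is $T$ if it consists of exactly the first $m/2$ weights, and is at most $T/t$ otherwise. Also $G^k=O(t)$ for each fixed $k$, since shear parameters add. As $q(Z)=0$, we obtain for each fixed $k$

$$A^k=O(T),\qquad A^kq(A)=O(t),\qquad\frac{\mu_k}T\to\begin{cases}c,&k\equiv m/2\pmod m,\\0,&\text{otherwise.}\end{cases}\tag{6.1}$$

Write $p_m=q+h$ with $h(z)=\sum_{j=1}^mh_jz^j$. Conditions (4.2) become

$$\sum_{j=1}^m\mu_{i+j}h_j=-r_0^TA^iq(A)r_0=O(t)\qquad(0\le i<m).$$

By (6.1), the coefficient matrix divided by $cT$ tends to a permutation matrix. Hence $h_j=O(t/T)$, and

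$$p_m(A)^2=2h(A)q(A)+h(A)^2=O(t^2/T)\to0 .$$

Almost sure convergence implies convergence in probability, so a sufficiently large $t$ gives the following.

**THEOREM 2.** *Let $N$ and $m$ be even with $6\le m<N/3$, let $0<\varepsilon\le\frac12$, and let $\delta>0$. For each of the rows $D$ and $B_\kappa$ there is a real nonsingular $N\times N$ matrix, with at most two nonzero entries per row, for which the worst-case counts of CGN and GMRES at tolerance $\varepsilon$ are those of Table 1. For this matrix, CGS with a standard Gaussian vector $r_0=\tilde r_0$ satisfies $\|r_m\|\le\varepsilon\|r_0\|$ with probability at least $1-\delta$.*

## 7. Conclusions

The matrix (3.1) shows why the three iterations can be separated. Its shears determine the singular values, which are all that matter to CGN in the worst case. Its permutation determines the minimal polynomial $(1-z^m)^2$. GMRES has to reach the full degree of this polynomial, whereas CGS, with a suitable shadow vector, need only find its square root. Chebyshev polynomials, sharpness theorems, random matrix theory, and numerical experiments play no part.

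These results concern the existence of matrices with the tabulated behavior. They do not analyze the five matrices of [10] that we replaced. Our matrices with a large parameter $t$ are ill-conditioned, and we make no claim about their behavior in floating-point arithmetic.
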